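# The Exact Price of Serving Several Disturbance Weights in Constrained Generalised Regret Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalised regret synthesis tunes a controller to one disturbance weight. We determine how much is lost when one controller has to serve $N$ weights whose pairwise relative condition numbers are at most $\kappa$. The setting is finite-horizon linear-quadratic control with access to past disturbances, and regret is measured against the unconstrained non-causal optimum. If polyhedral state and input constraints are allowed, the worst-case loss factor is exactly

$$\Gamma_N(\kappa)=\Big(\frac1N\sum_{l=0}^{N-1}\kappa^{l/(2N)}\Big)^2 .$$

A convex combination of the tuned controllers guarantees this factor, and no causal controller, linear or not, can guarantee a smaller one. For the dynamic regret and competitive ratio weights, the factor is $(1+\kappa^{1/4})^2/4$. Without constraints, linear controllers still lose at least $\Gamma_N(\kappa)/4$ in the worst case, which is of order $\kappa^{1-1/N}$ for fixed $N$. In contrast, an explicit nonlinear controller for unconstrained systems loses at most $10\sqrt\kappa$ for any number of weights, and this order is optimal.

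**Keywords:** Optimal control theory, Constrained control, Regret, Competitive ratio, Multi-objective control, Performance limitations

## 1. INTRODUCTION

Regret optimal control compares a causal controller with a benchmark that knows the disturbance in advance. The excess cost can be normalised by the disturbance energy, which gives the dynamic regret problem (Goel and Hassibi, 2021a; Sabag et al., 2021). It can also be normalised by the benchmark cost, which gives the competitive ratio problem (Goel and Hassibi, 2021b). Generalised regret allows any positive definite quadratic form as the normalisation. Didier and Zeilinger (2022) give semi-definite programs (SDPs) for this problem that account for a known initial state, pointwise disturbance bounds and constraints.

Their paper also observes that guarantees transfer between weights: a controller with level $\mu$ for a weight $\mathcal W_1$ has level at most $\mu\,\sigma_{\max}(\mathcal W_1)/\sigma_{\min}(\mathcal W_2)$ for a weight $\mathcal W_2$. Used in both directions, this shows that the dynamic regret optimal controller misses the optimal level for the competitive ratio weight by at most the condition number of the benchmark cost matrix. A designer often has several plausible weights and can implement only one controller. We therefore ask how far this transfer guarantee can be improved when the controller is designed with all the weights in view.

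*Related work.* Sabag et al. (2022) solve the weighted problem for a single weight on an infinite horizon. Martin et al. (2022) and Didier et al. (2022) treat dynamic regret under constraints. Liu and Seiler (2023) bound the cost by a weighted sum of the disturbance energy and the benchmark cost, which is again a single specification. Andrew et al. (2013) show that sublinear static regret and a constant competitive ratio are incompatible in online optimisation with switching costs. Goel et al. (2022) combine sublinear policy regret with the optimal competitive ratio in linear control, up to an additive term that grows with the horizon. These two works use a different notion of regret, and the guarantees below have no additive term. Multi-objective linear design, including convex combination of closed-loop responses, is classical (Boyd and Barratt, 1991; Scherer et al., 1997) and computes trade-offs for a given plant. To our knowledge, the transfer inequality above is the only previous a priori bound for the question studied here.

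*Contribution.* Table 1 lists the results.

**Table 1.** Worst-case loss of one controller relative to the $N\ge2$ separately synthesised levels.

| Setting | Lower bound | Upper bound |
|---|---|---|
| Constraints allowed, linear or nonlinear controller | $\Gamma_N(\kappa)$ (Theorem 2) | $\Gamma_N(\kappa)$ (Theorem 1) |
| No constraints, linear controller | $\Gamma_N(\kappa)/4$ (Proposition 1) | $\Gamma_N(\kappa)$ (Theorem 1) |
| No constraints, any causal controller | $\sqrt\kappa/4$ for $\kappa\ge4$ (Proposition 2) | $10\sqrt\kappa$ (Theorem 3) |

The first row is exact, as a supremum over problems, for every $N\ge2$ and $\kappa>1$. Its upper bound rests on a sharp inequality for matrices that satisfy a multiplicative triangle inequality. The remaining rows show that either constraints or linearity force the exponent $1-1/N$. When both restrictions are removed, the exponent is $1/2$ for every $N$. We do not determine the exact constants in the last two rows.

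## 2. PROBLEM FORMULATION

We use the setting of Didier and Zeilinger (2022). The dynamics and cost are

$$x_{k+1}=A_kx_k+B_ku_k+E_kw_k,\qquad J(\boldsymbol\delta,\mathbf u)=\sum_{k=0}^T x_k^\top Q_kx_k+u_k^\top R_ku_k ,$$

where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $w_k\in\mathbb R^p$, $Q_k\succeq0$, $R_k\succ0$ and $E_k$ has full row rank. Bold letters denote stacked sequences, and $\boldsymbol\delta=(x_0,w_0,\dots,w_{T-1})$. We write $\mathbf x=F\mathbf u+G\boldsymbol\delta$ and collect the cost matrices in the block diagonal matrices $\mathcal Q$ and $\mathcal R$.

**Assumption 1.** The initial state is known, and $\mathbf w$ lies in a known set $\mathbb D$. This set is either the ball $\{\|\mathbf w\|^2\le\omega\}$ with $\omega>0$, or the product $\mathbb W^T$ of the ellipsoids $\mathbb W=\{w\mid w^\top Pw\le1\}$ with $P\succ0$.

A *causal controller* $\pi$ chooses $u_k$ as a function of $x_0,w_0,\dots,w_{k-1}$. It is *linear* if these functions are linear. It is *admissible* if the constraints $H_xx_k\le\mathbf 1$ and $H_uu_k\le\mathbf 1$, when present, hold for all $k$ and all $\mathbf w\in\mathbb D$. All our examples have $E_k=I$, so that disturbance feedback and state feedback are equivalent in them.

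The unconstrained non-causal minimiser $\mathbf u^*(\boldsymbol\delta)$ has cost $J^*(\boldsymbol\delta)=\boldsymbol\delta^\top\mathcal O\boldsymbol\delta$. Following Goel and Hassibi (2021a) and Sabag et al. (2021), factor $\mathcal R+F^\top\mathcal QF=\Delta^\top\Delta$ with $\Delta$ invertible and block lower triangular. Completing the square gives

$$\operatorname{Reg}_\pi(\boldsymbol\delta):=J(\boldsymbol\delta,\pi(\boldsymbol\delta))-J^*(\boldsymbol\delta)=\|\mathbf v(\boldsymbol\delta)-\mathbf v^*(\boldsymbol\delta)\|^2, \tag{1}$$

where $\mathbf v=\Delta\pi(\boldsymbol\delta)$ and $\mathbf v^*=\Delta\mathbf u^*$. The sequence $\mathbf v$ is causal if and only if $\pi$ is.

Given weights $\mathcal W_1,\dots,\mathcal W_N\succ0$, the *level* of $\pi$ for the $j$-th weight is

$$L_j(\pi)=\inf\{\mu\ge0\mid \operatorname{Reg}_\pi(\boldsymbol\delta)\le\mu\,\boldsymbol\delta^\top\mathcal W_j\boldsymbol\delta\quad\forall\mathbf w\in\mathbb D\}.$$

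The weight $I$ gives the dynamic regret level. The weight $\mathcal O$ gives the competitive ratio minus one.

**Assumption 2.** For all $i,j$, the relative condition number satisfies

$$\lambda_{\max}(\mathcal W_j^{-1}\mathcal W_i)\big/\lambda_{\min}(\mathcal W_j^{-1}\mathcal W_i)\le\kappa .$$

For the pair $I,\mathcal O$, the left-hand side is the condition number of $\mathcal O$.

By a Schur complement, the SDP of Didier and Zeilinger (2022) for $\mathbb D=\mathbb W^T$ minimises $\mu$ over admissible linear controllers and multipliers $\lambda_k\ge0$ subject to

$$\operatorname{Reg}_\pi(\boldsymbol\delta)\le\mu\,\boldsymbol\delta^\top\mathcal W_j\boldsymbol\delta+\sum_{k=0}^{T-1}\lambda_k(w_k^\top Pw_k-1)\qquad\forall\mathbf w\in\mathbb R^{pT}. \tag{2}$$

For the energy ball, the sum is replaced by $\lambda(\|\mathbf w\|^2-\omega)$. In both cases we denote the optimal value by $\bar\mu_j$. The *loss* of a controller is

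$$\Lambda(\pi)=\max_j\ L_j(\pi)/\bar\mu_j .$$

Our lower bounds concern $\Lambda$. They therefore also hold if $\bar\mu_j$ is replaced by the true optimal level, which is no larger. Our upper bounds start from any given controllers, as follows.

**Assumption 3.** Admissible causal controllers $\pi_1,\dots,\pi_N$ and numbers $\mu_i>0$ with $L_i(\pi_i)\le\mu_i$ are given.

## 3. THE EXACT LOSS FOR CONSTRAINED SYSTEMS

In this section, we first reduce the choice of a convex combination of controllers to a matrix game and bound its value. We then construct a constrained system on which no causal controller does better.

### 3.1 A matrix inequality

Define the norms $\rho_i$ and their comparison constants by

$$\rho_i(\boldsymbol\delta)=(\mu_i\,\boldsymbol\delta^\top\mathcal W_i\boldsymbol\delta)^{1/2},\qquad c_{ij}=\max_{0\ne\boldsymbol\delta\in\mathbb R^{n+pT}}\frac{\rho_i(\boldsymbol\delta)}{\rho_j(\boldsymbol\delta)}. \tag{3}$$

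For $C\ge1$, let $\mathcal M_N(C)$ be the set of $N\times N$ matrices with positive entries such that

$$c_{ii}=1,\qquad c_{il}\le c_{ij}c_{jl},\qquad c_{ij}c_{ji}\le C\qquad\forall i,j,l.$$

Since $c_{ij}^2=(\mu_i/\mu_j)\lambda_{\max}(\mathcal W_j^{-1}\mathcal W_i)$, Assumption 2 places the matrix (3) in $\mathcal M_N(\sqrt\kappa)$.

**Lemma 1.** *For every $c\in\mathcal M_N(C)$ there is a probability vector $\theta$ with*

$$\sum_i\theta_ic_{ij}\le g_N(C):=\frac1N\sum_{l=0}^{N-1}C^{l/N}\qquad\forall j.$$

**Proof.** The case $C=1$ follows from the case $C>1$ by compactness. We prove the following claim by induction on $N$, simultaneously for all $C>1$.

*Claim.* Let $c\in\mathcal M_N(C)$, and let $q\in\mathbb R^N_{\ge0}$ satisfy

$$\prod_{j=1}^N\big(1+(C-1)q_j\big)<C. \tag{4}$$

Then no vector $f$ with positive entries satisfies

$$f_i\le\sum_jc_{ij}q_jf_j\qquad\forall i. \tag{5}$$

Condition (4) implies $q_j<1$ for all $j$, which settles $N=1$. Let $N\ge2$ and suppose that (5) holds. We eliminate the last index, as in Perron complementation (Meyer, 1989). The last row of (5) gives

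$$f_N\le\frac1{1-q_N}\sum_{j<N}c_{Nj}q_jf_j .$$

Insert this into row $i<N$, multiply by $c_{Ni}$ and use $c_{Ni}c_{iN}\le C$. With

$$f_i'=c_{Ni}f_i,\qquad \hat c_{ij}=\frac{c_{Ni}c_{ij}}{c_{Nj}},\qquad t=\frac{Cq_N}{1-q_N},$$

we obtain

$$f_i'\le\sum_{j<N}(\hat c_{ij}+t)\,q_jf_j'\qquad\forall i<N. \tag{6}$$

Diagonal similarity preserves the three defining conditions, so $\hat c\in\mathcal M_{N-1}(C)$. The triangle inequality gives $\hat c_{ij}\ge1$, and hence also $\hat c_{ij}\le C/\hat c_{ji}\le C$.

The matrix $(\hat c_{ij}+t)/(1+t)$ need not satisfy the triangle inequality, but it is dominated by a matrix that does. Define $C'>1$ and $\nu>0$ by

$$C'=C^\nu=\frac{C+t}{1+t}=\frac{C}{1+(C-1)q_N}.$$

The function $s\mapsto\ln(e^s+t)$ is convex, so it lies below its chord on $[0,\ln C]$. This gives

$$\hat c_{ij}+t\le(1+t)\,\hat c_{ij}^{\,\nu}.$$

The entrywise power $c'_{ij}=\hat c_{ij}^{\,\nu}$ belongs to $\mathcal M_{N-1}(C')$. With $q_j'=(1+t)q_j$, inequality (6) shows that $c',q',f'$ satisfy (5). Moreover, $(C'-1)q_j'=(C-1)q_j$. Dividing (4) by its last factor therefore shows that $C',q'$ satisfy (4). This contradicts the induction hypothesis and proves the claim.

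Now suppose that the lemma fails. By the minimax theorem, there are a probability vector $\bar q$ and a number $\lambda>g_N(C)$ with $\sum_jc_{ij}\bar q_j\ge\lambda$ for all $i$. Then (5) holds for $q=\bar q/\lambda$ and $f=\mathbf 1$. However, $Ng_N(C)=(C-1)/(C^{1/N}-1)$, so the arithmetic–geometric mean inequality gives

$$\prod_j\big(1+(C-1)q_j\big)\le\Big(1+\frac{C-1}{N\lambda}\Big)^N<C.$$

This contradicts the claim. ∎

### 3.2 Convex combination of tuned controllers

A vector $\theta$ as in Lemma 1 can be found by a linear program with $N+1$ variables. We use it to combine the controllers as maps from disturbances to inputs.

**Theorem 1.** *Under Assumptions 1–3, there is a probability vector $\theta$ such that $\pi=\sum_i\theta_i\pi_i$ is causal and admissible, and*

$$L_j(\pi)\le\Gamma_N(\kappa)\,\mu_j\quad\forall j,\qquad\text{where }\ \Gamma_N(\kappa)=g_N(\sqrt\kappa)^2 .$$

*If all $\pi_i$ are linear, then so is $\pi$.*

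**Proof.** Take $\theta$ from Lemma 1 for the matrix (3). The trajectories of $\pi$ are convex combinations of those of the $\pi_i$, so they satisfy the constraints. Let $\mathbf v^i=\Delta\pi_i(\boldsymbol\delta)$. By (1), for every $\mathbf w\in\mathbb D$ and every $j$,

$$\operatorname{Reg}_\pi(\boldsymbol\delta)^{1/2}\le\sum_i\theta_i\|\mathbf v^i-\mathbf v^*\|\le\sum_i\theta_i\rho_i(\boldsymbol\delta)\le\sum_i\theta_ic_{ij}\,\rho_j(\boldsymbol\delta)\le g_N(\sqrt\kappa)\rho_j(\boldsymbol\delta).\qquad∎$$

For fixed $N$ and $\kappa\to\infty$, we have $\Gamma_N(\kappa)\sim\kappa^{1-1/N}/N^2$. Since $g_N(C)$ is a lower Riemann sum of $\int_0^1C^s\,ds$, we also have, for $\kappa>1$,

$$\Gamma_N(\kappa)\le\lim_{N'\to\infty}\Gamma_{N'}(\kappa)=\frac{4(\sqrt\kappa-1)^2}{\ln^2\kappa}.$$

**Remark 1.** The bound can be certified within the SDP framework. Suppose that each $\pi_i$ satisfies (2) for $\mathcal W_i$ with $\mu=\mu_i$. The Cauchy–Schwarz inequality gives

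$$\operatorname{Reg}_\pi\le\Big(\sum_i\theta_ic_{ij}\Big)\sum_i\frac{\theta_i}{c_{ij}}\operatorname{Reg}_{\pi_i}.$$

Inserting the certificates of the $\pi_i$ and $\rho_i^2\le c_{ij}^2\rho_j^2$ shows that $\pi$ satisfies (2) for every $\mathcal W_j$ with $\mu=\Gamma_N(\kappa)\mu_j$.

### 3.3 A matching lower bound

The lower bounds use $N$ cyclically shifted profiles. For $i,l\in\{1,\dots,N\}$, let

$$\tau=\kappa^{1/(2N)},\qquad s_{il}=\tau^{(l-i)\bmod N},\qquad s_i=(s_{il})_l,\qquad S_i=\operatorname{diag}(s_i). \tag{7}$$

Then $s_{ll}=1$, and the entries of each $s_i$ have mean $\gamma:=\Gamma_N(\kappa)^{1/2}$. For $i\ne j$ and $d=(j-i)\bmod N$, the eigenvalues of $S_j^{-2}S_i^2$ are $\tau^{2d}$ and $\tau^{2d-2N}$. Their ratio is $\kappa$, and $1$ lies between them. Hence Assumption 2 holds for weights that, in a common basis, consist of copies of $S_i^2$ and identity blocks in fixed positions.

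In the following system, the controller divides a fixed capacity among $N$ channels before it learns which channel is disturbed. Each weight favours a different division.

**Theorem 2.** *Let $N\ge2$, $T\ge2$, $\kappa>1$ and $\varepsilon>0$. There is a time-invariant problem with $4N$ states, $E=I$, $Q\succ0$, $R=I$, $x_0\ne0$, $\mathbb D=\mathbb W^T$ and polyhedral state constraints, together with weights*

$$\mathcal W_1=I,\quad\mathcal W_2=\mathcal O,\quad\mathcal W_3,\dots,\mathcal W_N$$

*satisfying Assumption 2, such that $0<\bar\mu_j<\infty$ for all $j$ and every admissible causal controller has $\Lambda(\pi)\ge\Gamma_N(\kappa)-\varepsilon$.*

**Proof.** *Step 1: the system.* Let $M=2\sqrt\kappa$ and $\Pi=I-\mathbf 1\mathbf 1^\top/N$, and let $\eta\in(0,1/2)$ be small. The state is $x=(\zeta,\xi,r,z)$ and the input is $u=(a,b)$, with all six components in $\mathbb R^N$. The dynamics are

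$$\begin{aligned}
\zeta_{k+1}&=w_k^\zeta, &\qquad \xi_{k+1}&=\eta b_k-\eta(1+\eta^2)M\zeta_k+w_k^\xi,\\
r_{k+1}&=\eta\Pi a_k+w_k^r, & z_{k+1}&=\eta r_k+\eta^4b_k+w_k^z .
\end{aligned}$$

Let $Q=\operatorname{blkdiag}(S_2^2,I_{3N})$, $R=I$ and $P=\operatorname{blkdiag}(I_N,\eta^{-14}I_{3N})$. On $\mathbb W$ we thus have $\|w^\zeta\|\le1$, while the other disturbance components have norm at most $\eta^7$. The initial state has $\xi_0=\eta e_1$ and is otherwise zero. The only constraint is

$$z_k\le\eta^6(M-\gamma+2\eta)\mathbf 1. \tag{8}$$

Until Step 4, we use the weights $\mathcal W_i=I_{T+1}\otimes\operatorname{blkdiag}(S_i^2,I_{3N})$.

Split the cost as $J=J_0+J_1$, where $J_1=\sum_k(\|r_k\|^2+\|z_k\|^2+\|a_k\|^2)$. The part $J_0$ depends on the inputs only through $b$. Its minimum $J_0^*$ is at most $J^*$, and completing squares gives

$$J_0-J_0^*=(1+\eta^2)\sum_{k<T}\|b_k-b_k^\circ\|^2+\|b_T\|^2,\qquad b_k^\circ=\eta^2M\zeta_k-\frac{\eta}{1+\eta^2}w_k^\xi. \tag{9}$$

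*Step 2: the tuned levels.* For the $i$-th weight, set $u_T=0$ and

$$a_k=\eta^3s_ie_1^\top\xi_0=\eta^4s_i,\qquad b_k=\eta^2(MI-S_i)\zeta_k\qquad(k<T).$$

This controller is linear. It gives $z_0=0$ and $z_1=w_0^z$, which satisfy (8). For $1\le k<T$, it gives $r_k=\eta^5(s_i-\gamma\mathbf 1)+w_{k-1}^r$. Since $s_{il}\le M$, every $\mathbf w\in\mathbb D$ yields

$$[z_{k+1}]_l\le\eta^6(s_{il}-\gamma)+\eta^8+\eta^6(M-s_{il})+\eta^7\le\eta^6(M-\gamma+2\eta).$$

The controller is therefore admissible.

Now let $\mathbf w\in\mathbb R^{pT}$ be arbitrary and set $\Omega=\sum_kw_k^\top Pw_k$. Then $\sum_k\|\zeta_k\|^2\le\Omega$, and the other disturbance components have total energy at most $\eta^{14}\Omega$. Hence $J_1=O(\eta^8)(1+\Omega)$, and the terms in (9) that involve $w^\xi$ contribute $O(\eta^{10})\Omega$. There is thus a constant $K$, depending only on $N,T,\kappa$, such that

$$\operatorname{Reg}\le J_0-J_0^*+J_1\le(1+\eta^2)\eta^4\sum_{k<T}\|S_i\zeta_k\|^2+K\eta^8(1+\Omega).$$

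We also have $\boldsymbol\delta^\top\mathcal W_i\boldsymbol\delta\ge\eta^2+\sum_{k<T}\|S_i\zeta_k\|^2$. If $K(T+1)\eta^2\le1$, it follows that

$$\operatorname{Reg}\le(1+\eta^2)\eta^4\,\boldsymbol\delta^\top\mathcal W_i\boldsymbol\delta+K\eta^8(\Omega-T).$$

This is (2) with $\lambda_k=K\eta^8$. Therefore

$$\bar\mu_i\le(1+\eta^2)\eta^4\qquad\forall i. \tag{10}$$

*Step 3: an arbitrary controller.* Let $\pi$ be admissible and causal. Its input $a_0$ does not depend on $\mathbf w$, and the entries of $\Pi a_0$ sum to zero. Choose $l$ with $[\Pi a_0]_l\ge0$. Apply $w_0^\zeta=e_l$ and set all other disturbance components to zero.

Then $z_2=\eta^2\Pi a_0+\eta^4b_1$, so (8) forces $[b_1]_l\le\eta^2(M-\gamma+2\eta)$. Since $b_1^\circ=\eta^2Me_l$ and $\gamma\ge1>2\eta$, equation (9) gives

$$J\ge J_0^*+\eta^4(\gamma-2\eta)^2.$$

For comparison, take $a_0=-\eta^4Me_l$, $b_1=\eta^2Me_l$ and all other inputs zero. This sequence attains $J_0^*$ and has $J_1=O(\eta^8)$. Hence

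$$\operatorname{Reg}_\pi(\boldsymbol\delta)\ge\eta^4(\gamma-2\eta)^2-O(\eta^8),$$

uniformly in $\pi$. In particular, all $\bar\mu_j$ are positive for small $\eta$. For this disturbance, $\boldsymbol\delta^\top\mathcal W_l\boldsymbol\delta=1+\eta^2$. Together with (10), this gives

$$\Lambda(\pi)\ge\frac{(\gamma-2\eta)^2-O(\eta^4)}{(1+\eta^2)^2}\ \longrightarrow\ \Gamma_N(\kappa)\qquad(\eta\to0).$$

*Step 4: the weights $I$ and $\mathcal O$.* As $\eta\to0$, we have $A,B\to0$, so $F\to0$, $G\to I$ and $\mathcal O\to\mathcal Q=\mathcal W_2$. Replacing $\mathcal W_2$ by $\mathcal O$ therefore changes $\bar\mu_2$, the levels $L_2(\pi)$ and the relative condition numbers by factors that tend to one, uniformly in $\pi$.

Run the construction with some $\kappa'\in(1,\kappa)$ such that $\Gamma_N(\kappa')>\Gamma_N(\kappa)-\varepsilon$, and take $\eta$ small. Then Assumption 2 and the claimed bound hold after the replacement. Finally, multiplying the coordinates $\zeta$ and $w^\zeta$ by $S_1$ turns $\mathcal W_1$ into $I$. This preserves $E=I$, the identity $\mathcal W_2=\mathcal O$, all levels and all relative condition numbers. ∎

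Theorems 1 and 2 show that the supremum of $\inf_\pi\Lambda(\pi)$ over all problems satisfying Assumptions 1 and 2 with $0<\bar\mu_j<\infty$ equals $\Gamma_N(\kappa)$. For $N=2$, the supremum remains $(1+\kappa^{1/4})^2/4$ when the weights are restricted to $I$ and $\mathcal O$.

**Remark 2.** The lower bound is not caused by the benchmark violating the constraints. The comparison sequence in Step 3 gives $z_2=\eta^6(M/N)\mathbf 1$ and $z_k=0$ otherwise, so it satisfies (8). Raising the benchmark cost can only reduce the regret in Step 2. With the same weights, the lower bound thus also holds against the best constraint-satisfying input sequence in hindsight, relative to the optimal linear levels for that benchmark. Theorem 1, however, uses (1). For an arbitrary benchmark, convexity of $J$ and Lemma 1 applied to $(c_{ij}^2)$ give the larger factor $g_N(\kappa)$, which we do not claim to be sharp.

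## 4. UNCONSTRAINED SYSTEMS

We now remove the constraints. We first show that this gains at most a factor four in the worst case for linear controllers. We then construct a nonlinear controller whose loss bound does not depend on $N$.

### 4.1 Linear controllers

**Proposition 1.** *Let $N\ge2$, $T\ge2$ and $\kappa>1$. There are an unconstrained time-invariant system with $N$ states and $x_0=0$, and weights satisfying Assumption 2, such that, for any $\mathbb D$ in Assumption 1, every linear causal controller has*

$$\Lambda(\pi)\ge\Big(\frac{1+\kappa^{-1/2}}{1+\kappa^{-1/(2N)}}\Big)^2\,\Gamma_N(\kappa)\ge\frac{\Gamma_N(\kappa)}4 .$$

**Proof.** Let $\zeta_{k+1}=w_k^\zeta\in\mathbb R^{N-1}$ and $\xi_{k+1}=u_k+w_k^\xi\in\mathbb R$, with stage cost $\|\zeta\|^2+2\xi^2+2u^2$. The identity $2(u+w)^2+2u^2=(2u+w)^2+w^2$ gives

$$\operatorname{Reg}=\sum_{k<T}(2u_k+w_k^\xi)^2+2u_T^2 .$$

Set $y_k=(\zeta_k,0)+w_k^\xi\mathbf 1\in\mathbb R^N$. The linear map $\boldsymbol\delta\mapsto(\xi_0,y_0,\dots,y_{T-1},\zeta_T)$ is invertible. By the discussion after (7), the weights defined by

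$$\boldsymbol\delta^\top\mathcal W_i\boldsymbol\delta=\xi_0^2+\sum_{k<T}\|S_iy_k\|^2+\|\zeta_T\|^2$$

satisfy Assumption 2. Write $\Sigma_\pm=\sum_{l=0}^{N-1}\tau^{\pm2l}$.

For the $i$-th weight, take $\phi=S_i^2\mathbf 1/\Sigma_+$. Use $2u_k=\phi^\top(\zeta_k,0)$ for $k<T$ and $u_T=0$. Since $\phi^\top\mathbf 1=1$,

$$(2u_k+w_k^\xi)^2=(\phi^\top y_k)^2\le\|S_i^{-1}\phi\|^2\|S_iy_k\|^2=\|S_iy_k\|^2/\Sigma_+ .$$

Thus (2) holds with zero multipliers, and $\bar\mu_i\le1/\Sigma_+$.

Now take any linear causal controller, and let only $w_0^\zeta$ and $w_1^\xi$ be non-zero. Then $y_1$ ranges over a neighbourhood of the origin, and $\boldsymbol\delta^\top\mathcal W_j\boldsymbol\delta=\|S_jy_1\|^2$. Since $u_1$ is linear and does not depend on $w_1^\xi$, we have $2u_1+w_1^\xi=\phi^\top y_1$ for some $\phi$ with $\phi^\top\mathbf 1=1$. It follows that $L_j(\pi)\ge\|S_j^{-1}\phi\|^2\ge1/\Sigma_+$, and so $\bar\mu_j=1/\Sigma_+$. Averaging over $j$ gives

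$$\Lambda(\pi)\ge\frac{\Sigma_+}N\sum_j\|S_j^{-1}\phi\|^2=\frac{\Sigma_+\Sigma_-}{N}\|\phi\|^2\ge\frac{\Sigma_+\Sigma_-}{N^2}.$$

The claim follows from $\Sigma_-=\tau^{-2(N-1)}\Sigma_+$ and $\Sigma_+=N\gamma(\tau^N+1)/(\tau+1)$. ∎

For fixed $N$, the prefactor in Proposition 1 tends to one as $\kappa\to\infty$. Theorem 1 is therefore asymptotically exact for linear controllers even without constraints.

### 4.2 A nonlinear controller

Let $h=\kappa^{1/4}$, and define

$$\mathcal N_j=\{i\mid c_{ij}\le h\}.$$

Every controller indexed by $\mathcal N_j$ has level at most $\sqrt\kappa\,\mu_j$ for the $j$-th weight. Because $c_{ij}c_{ji}\le h^2$,

$$i\in\mathcal N_j\quad\text{or}\quad j\in\mathcal N_i\qquad\forall i,j. \tag{11}$$

The following consequence is standard for tournament games (Fisher and Ryan, 1992; Laffond et al., 1993).

**Lemma 2.** *There is a probability vector $\vartheta$ with $\vartheta(\mathcal N_j):=\sum_{i\in\mathcal N_j}\vartheta_i\ge1/2$ for every $j$.*

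**Proof.** Let $Z_{ij}=1$ if $i\in\mathcal N_j$, and $Z_{ij}=0$ otherwise. By (11), every probability vector $q$ satisfies $\max_i[Zq]_i\ge q^\top Zq\ge1/2$. The minimax theorem gives $\vartheta$. ∎

The controller runs all the $\pi_i$ in simulation and forms the causal signals $\mathbf v^i=\Delta\pi_i(\boldsymbol\delta)$. At time $k$, let $\mathbb D_k$ be the compact set of all $\boldsymbol\delta'=(x_0,\mathbf w')$ with $\mathbf w'\in\mathbb D$ and $w_t'=w_t$ for $t<k$. The controller computes

$$j_k\in\arg\min_j\ \min_{\boldsymbol\delta'\in\mathbb D_k}\rho_j(\boldsymbol\delta'),\qquad v_k=\frac1{\vartheta(\mathcal N_{j_k})}\sum_{i\in\mathcal N_{j_k}}\vartheta_iv_k^i, \tag{12}$$

with ties broken by the smallest index, and applies $\mathbf u=\Delta^{-1}\mathbf v$. This is causal and requires $N$ convex programs per time step.

Selecting the hypothesis that best explains the past is familiar from supervisory control (Morse, 1996). Here the selected index determines which controllers are averaged. By Lemma 2, controller $i$ never receives more than twice its fixed mass $\vartheta_i$, which makes the bound independent of $N$ and of the number of switches.

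**Theorem 3.** *Let Assumptions 1–3 hold, with no state or input constraints. Then the controller (12) satisfies*

$$L_j(\pi)\le\big(5\sqrt\kappa+4\kappa^{1/4}+1\big)\mu_j\le10\sqrt\kappa\,\mu_j\qquad\forall j.$$

**Proof.** Fix $\mathbf w\in\mathbb D$ and an index $\sigma$, and set $\rho=\rho_\sigma(\boldsymbol\delta)$. Let $\|\cdot\|_k$ denote the Euclidean norm of the blocks $0,\dots,k$ of a sequence.

Fix a time $k$, write $j=j_k$, and let $\boldsymbol\delta'$ attain the corresponding minimum in (12). Since $\boldsymbol\delta\in\mathbb D_k$, we have $\rho_j(\boldsymbol\delta')\le\rho$. By causality, $\mathbf v^i(\boldsymbol\delta)$ and $\mathbf v^i(\boldsymbol\delta')$ agree in the blocks $0,\dots,k$. Equation (1) and the triangle inequality therefore give

$$\|\mathbf v^*(\boldsymbol\delta)-\mathbf v^*(\boldsymbol\delta')\|_k\le\rho_i(\boldsymbol\delta)+\rho_i(\boldsymbol\delta')\qquad\forall i.$$

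If $j\in\mathcal N_\sigma$, choose $i=j$. Otherwise $\sigma\in\mathcal N_j$ by (11), and we choose $i=\sigma$. In both cases the right-hand side is at most $(h+1)\rho$.

For every $i\in\mathcal N_{j_k}$, it follows that

$$\begin{aligned}\|\mathbf v^i(\boldsymbol\delta)-\mathbf v^*(\boldsymbol\delta)\|_k&\le\|\mathbf v^i(\boldsymbol\delta')-\mathbf v^*(\boldsymbol\delta')\|_k+(h+1)\rho\\&\le h\rho_j(\boldsymbol\delta')+(h+1)\rho\le(2h+1)\rho.\end{aligned} \tag{13}$$

Now let

$$D_i=\sum_{k:\ i\in\mathcal N_{j_k}}\|v_k^i-v_k^*\|^2$$

be the error of the $i$-th controller over the times at which it is used. If there is such a time, applying (13) at the last one gives $D_i\le(2h+1)^2\rho^2$. Otherwise $D_i=0$. For $i\in\mathcal N_\sigma$, we also have $D_i\le\rho_i(\boldsymbol\delta)^2\le h^2\rho^2$.

Jensen's inequality and $\vartheta(\mathcal N_{j_k})\ge1/2$ give the first inequality below, and $\vartheta(\mathcal N_\sigma)\ge1/2$ gives the second:

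$$\operatorname{Reg}_\pi(\boldsymbol\delta)=\sum_k\|v_k-v_k^*\|^2\le2\sum_i\vartheta_iD_i\le\big(h^2+(2h+1)^2\big)\rho^2 .$$

As $\sigma$ and $\mathbf w$ were arbitrary, the theorem follows. ∎

For every fixed $N\ge3$, the ratio $\Gamma_N(\kappa)/\sqrt\kappa$ is unbounded. By Theorem 2 and Proposition 1, a bound of order $\sqrt\kappa$ then extends neither to constrained systems nor to linear controllers.

## 5. EXAMPLE: DYNAMIC REGRET AND COMPETITIVE RATIO

The levels in Theorem 2 are small, so the competitive ratios there are close to one. We now give a system with two states whose optimal competitive ratio is $2$. It also shows that the order $\sqrt\kappa$ in Theorem 3 is necessary.

For $\kappa\ge4$ and $\alpha=\kappa^{1/4}-\kappa^{-1/4}$, consider the scalar states

$$\zeta_{k+1}=w_k^\zeta,\qquad\xi_{k+1}=\alpha\zeta_k+u_k+w_k^\xi, \tag{14}$$

with stage cost $\zeta^2+2\xi^2+2u^2$, $x_0=0$, $T\ge2$ and no constraints.

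**Proposition 2.** *For (14), let $\mathcal W_1=I$ and $\mathcal W_2=\mathcal O$, and let $\mathbb D$ be as in Assumption 1. Then $\mathcal O$ has condition number $\kappa$, and $\bar\mu_1=\bar\mu_2=1$. Moreover,*

$$\min_{\pi\ \mathrm{causal}}\Lambda(\pi)=\frac{(\kappa^{1/4}+\kappa^{-1/4})^2}4>\frac{\sqrt\kappa}4 .$$

**Proof.** With $d_k=\alpha\zeta_k+w_k^\xi$, completing squares gives

$$J^*=2\xi_0^2+\zeta_T^2+\sum_{k<T}(\zeta_k^2+d_k^2),\qquad\operatorname{Reg}=\sum_{k<T}(2u_k+d_k)^2+2u_T^2 .$$

The form $\zeta^2+(\alpha\zeta+w)^2$ has determinant $1$ and trace $\kappa^{1/2}+\kappa^{-1/2}$. The eigenvalues of $\mathcal O$ are therefore $1$, $2$ and $\kappa^{\pm1/2}$, so its condition number is $\kappa$.

Consider the feedback $2u_k=-\beta\zeta_k$ for $k<T$, with $u_T=0$. It gives

$$2u_k+d_k=w_k^\xi+(\alpha-\beta)\zeta_k=d_k-\beta\zeta_k .$$

By the Cauchy–Schwarz inequality, which is attained at $k=1$, its levels are

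$$L_1=1+(\alpha-\beta)^2,\qquad L_2=1+\beta^2, \tag{15}$$

and (2) holds for these levels with zero multipliers. Thus $\bar\mu_1,\bar\mu_2\le1$. Disturbances with only $w_0^\xi=\pm\epsilon$ non-zero show that no causal controller has a level below $1$. Hence $\bar\mu_1=\bar\mu_2=1$, and $\beta=\alpha/2$ gives the loss $1+\alpha^2/4$, which is the stated value.

For the converse, take any causal controller. Apply $w_0^\zeta=\epsilon$ and $w_1^\xi=\epsilon t$, with all other components zero. Choose $\epsilon>0$ so small that this disturbance lies in $\mathbb D$ for all $|t|\le\alpha+2/\alpha$. Write $2u_1=-\beta\epsilon$, where $\beta$ does not depend on $t$. Then

$$L_1\ge\frac{(t+\alpha-\beta)^2}{1+t^2},\qquad L_2\ge\frac{(t+\alpha-\beta)^2}{1+(t+\alpha)^2}.$$

If $\beta\le\alpha/2$, then $t=2/\alpha$ gives $L_1\ge1+\alpha^2/4$. If $\beta\ge\alpha/2$, then $t=-\alpha-2/\alpha$ gives $L_2\ge1+\alpha^2/4$. ∎

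Repeating a weight extends this lower bound to every $N\ge2$. Table 2 evaluates (15) for $\kappa=10^4$. The transfer inequality bounds the loss of either tuned controller by $10^4$ a priori. Theorem 1 guarantees that a loss of $30.25$ is achievable, and the optimum over all causal controllers is $25.50$.

**Table 2.** Performance on (14) for $\kappa=10^4$.

| Controller | Dynamic regret level | Competitive ratio |
|---|---|---|
| Dynamic regret optimal, $\beta=\alpha$ | 1 | 100.01 |
| Competitive ratio optimal, $\beta=0$ | 99.01 | 2 |
| Minimal loss, $\beta=\alpha/2$ | 25.50 | 26.50 |

## 6. CONCLUSION

We determined how far the transfer of generalised regret guarantees between disturbance weights can be improved, for regret against the unconstrained non-causal optimum. With constraints, the worst-case loss for $N$ weights is exactly $\Gamma_N(\kappa)$, and a convex combination of the controllers of Didier and Zeilinger (2022) achieves it. Without constraints, the same expression is correct for linear controllers up to a factor four, while nonlinear controllers reduce the worst-case loss to order $\sqrt\kappa$ for any $N\ge2$. The exact constants without constraints, and the exact loss for a constrained benchmark, remain open.
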